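\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Limits of Balance:\\ From Singular Values to Exact Minimax Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing a sample to two known marginals reduces variance when every category is observed many times. We determine how much variance can be removed, by any method, when the marginals are uniform and the sample size $n$ is proportional to the number of categories $m$. The minimax variance is the inverse of a Bethe information on a Poisson Galton--Watson tree, whose parameters come from the singular value decomposition of the conditional mean operators. An adaptive reweighting by tree counts attains it, and no fixed number of balancing iterations does. At $n=m$, the largest possible minimax gain over the sample mean is a factor of $2e-3$.
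\end{abstract}

\section{Introduction}

Paired observations, such as images with captions, are expensive, while the distribution of each source on its own is often known or fixed by design. \emph{Data balancing} uses this knowledge by alternately rescaling the rows and columns of the empirical table. Survey statisticians know it as raking \citep{deming}. \citet{liu} recognized it inside several self-supervised learning methods and identified variance reduction as its benefit.

In their statistical model, $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ from an unknown law $P$ on $\mathcal X\times\mathcal Y$ with known marginals, where $|\mathcal X|=|\mathcal Y|=m$. The target is $\varphi=\E_P[h(X,Y)]$ for a given function $h$. The sample mean has mean squared error (MSE) $\sigma_0^2/n$, where $\sigma_0^2=\Var h$. They show that $k$ balancing iterations give MSE at most $\sigma_k^2/n+\tilde O(k^6n^{-3/2})$, and they compute $\sigma_k^2$ from a singular value decomposition. As $k$ grows, $\sigma_k^2$ tends to the efficiency bound of \citet{bickel},
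\[
\sigma^2=\min_{f,g}\Var\big(h(X,Y)-f(X)-g(Y)\big).
\]

This guarantee requires $n\gtrsim m^3\log m$. In all three examples that motivate it, however, $m=n$. If one samples from the model in those proportions, a constant fraction of the rows are empty, the marginals cannot be matched, and terms of every order in the error expansion contribute to the leading constant. We ask how much variance the known marginals can then remove, whether the spectrum still determines the answer, and whether balancing is the right algorithm.

\paragraph{Contributions.}
We answer these questions for uniform marginals and every limiting ratio $n/m\to\lambda\in(0,\infty)$. Section~\ref{sec:sparse} places balancing in a general class of local reweightings. Section~\ref{sec:analysis} gives the exact minimax variance $V_\lambda$ over all estimators, the exact risk of each local reweighting, and a duality theorem showing that these reweightings reach $V_\lambda$. Whenever $\sigma<\sigma_0$, we have $\sigma^2<V_\lambda<\sigma_0^2$. Balancing with any fixed number of iterations has risk strictly above $V_\lambda$. Section~\ref{sec:illus} evaluates the formulas in an example where balancing can lose to the sample mean.

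\section{Data Balancing on Sparse Samples}\label{sec:sparse}

From now on both marginals are uniform and $n/m\to\lambda$. We call $(P,h)$ a \emph{problem}. The sample is a bipartite multigraph $G$ with vertices of types $X$ and $Y$, whose edge $i$ joins $X_i$ to $Y_i$. All graph maps preserve types. The ball of radius $r$ about a vertex consists of the edges with an endpoint at distance less than $r$ from it. The ball about an edge is the union of the balls about its endpoints.

A \emph{rule} $w$ gives edge $i$ a real weight $w_i$ determined by the isomorphism class of its ball of some fixed radius. With $h_i=h(X_i,Y_i)$ and $\varphi_n^{(0)}=\frac1n\sum_i h_i$, it defines the estimator
\[
\hat\varphi_w=\varphi_n^{(0)}+\frac1n\sum_{i=1}^n w_i\big(h_i-\varphi_n^{(0)}\big).
\]

\paragraph{Example 1: Balancing.}
Start from unit weights. At odd steps divide each weight by the total of its row, and at even steps by the total of its column. Empty rows and columns are skipped. After $k\ge1$ steps this gives a rule $w^{(k)}$ of radius $k$ with values in $(0,1]$. The balancing estimator is $\varphi_n^{(k)}=\sum_iw_i^{(k)}h_i/\sum_iw_i^{(k)}$. It is the estimator of \citet{liu} when no row or column is empty.

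\paragraph{Example 2: Tree Polynomials.}
Let $F$ be a finite tree with $|F|\ge1$ edges and a marked edge $e$. Let $N_{F,e}(i)$ count the homomorphisms $F\to G$ that are injective on edges and send $e$ to $i$. Center the leaves by setting
\begin{equation}\label{eq:psi}
\Psi_{F,e}=\sum_J(-\lambda)^{|J|}N_{F-J,e},
\end{equation}
where $J$ ranges over sets of leaf edges other than $e$. A \emph{polynomial rule} is a finite linear combination of these. For instance, a path with two edges gives the number of other observations in the same row or column, minus $\lambda$. Polynomial weights may be negative.

\section{Theoretical Analysis of the Minimax Variance}\label{sec:analysis}

We state the results and outline the arguments here. The proofs are in the appendix, which begins with a table of notation.

\paragraph{Preliminaries.}
Let $\mu_X,\mu_Y$ be the conditional mean operators of $P$. Their singular value decomposition gives orthonormal functions $\alpha_j(x)$, $\beta_j(y)$ and values $1=s_1\ge s_2\ge\dots\ge0$ with $\mu_Y\alpha_j=s_j\beta_j$ and $\mu_X\beta_j=s_j\alpha_j$. Put
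\[
\chi(P)=\sum_js_j^2=m^2\sum_{x,y}P(x,y)^2.
\]
The projection of $\bar h=h-\varphi$ on additive functions has the form $\sum_{j\ge2}(a_j\alpha_j+b_j\beta_j)$, and the residual has variance $\sigma^2$.

To allow limits as $m\to\infty$, define a \emph{profile} $\Gamma=(\HH,S,a,b,\sigma)$ to consist of a separable real Hilbert space $\HH$, a self-adjoint operator $S\succeq0$ with $\|S\|<1$, vectors $a,b\in\HH$, and a number $\sigma>0$. A problem with $s_2<1$ and $\sigma>0$ has the profile with $S=\operatorname{diag}(s_j)_{j\ge2}$. Set
\[
u=a+Sb,\qquad v=b+Sa,\qquad \sigma_0^2=\sigma^2+\ip{a,u}+\ip{b,v}.
\]
Here $u$ and $v$ are the coordinates of $\mu_X\bar h$ and $\mu_Y\bar h$ used by \citet{liu}.

The \emph{moments} of order $\ell$ of a problem are $\ip{\bar h,\mu_X\mu_Y\cdots\bar h}$ and $\ip{\bar h,\mu_Y\mu_X\cdots\bar h}$ in $L^2(P)$, with $\ell$ alternating factors. In terms of the profile, they are $\sigma_0^2$ for $\ell=0$, the pair $\ip{u,S^{\ell-1}u}$, $\ip{v,S^{\ell-1}v}$ for odd $\ell$, and $\ip{u,S^{\ell-1}v}$ for even $\ell\ge2$.

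A sequence of problems is \emph{regular with profile $\Gamma$} if $\|h\|_\infty$ is bounded, $\chi(P)=o(\sqrt m)$, and the moments converge to those of $\Gamma$. If $1-s_2$ and $\sigma$ stay away from zero, the last condition always holds along a subsequence, by weak compactness of the matrix measures $\sum_j(a_j,b_j)^\top(a_j,b_j)\,\delta_{s_j}$.

Locally, $G$ resembles a random tree. Let $\mathbb T_X,\mathbb T_Y$ be independent Galton--Watson trees with Poisson$(\lambda)$ offspring, alternating types, and roots $x,y$ of types $X,Y$. Joining the roots gives a tree $\mathbb T$ with root edge $xy$. Expectations and norms of a rule refer to its value at this edge.

\paragraph{From Singular Values to Bethe Information.}
A \emph{field} $t$ assigns to each vertex an element of $\HH$ determined by its ball of some fixed radius. We require its values $t_X,t_Y$ at the roots of $\mathbb T_X,\mathbb T_Y$ to have \emph{mean zero} and finite fourth moments. Write $t_x,t_y$ for its values at $x,y$ in the joined tree $\mathbb T$. For $p,q\in\HH$, let
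\[
Q(p,q)=|(I-S^2)^{-1/2}(q-Sp)|^2-|q|^2,
\]
which is symmetric in $p$ and $q$. Define the \emph{Bethe information} and its inverse by
\begin{equation}\label{eq:bethe}
\begin{gathered}
\I(t)=\frac{\E\big(1-\ip{a,t_x}-\ip{b,t_y}\big)^2}{\sigma^2}+\E\,Q(t_x,t_y)+\frac{\E|t_X|^2+\E|t_Y|^2}{\lambda},\\
V_\lambda(\Gamma)=\frac1{\inf_t\I(t)}.
\end{gathered}
\end{equation}
The choice $t=0$ gives the classical bound $V_\lambda\ge\sigma^2$.

Let $\mathcal P_m(\epsilon,M)$ be the set of problems with $\|h\|_\infty\le M$ and $\chi(P)\le M$ whose moments of order at most $1/\epsilon$ are within $\epsilon$ of those of $\Gamma$. Its minimax risk is
\[
\mathcal R_m(\epsilon,M)=\inf_{\hat\varphi}\ \sup_{(P,h)\in\mathcal P_m(\epsilon,M)}n\,\E_P(\hat\varphi-\varphi)^2,
\]
where $\hat\varphi$ is any measurable function of the sample and of the entire table $h$.

\begin{theorem}\label{thm:minimax}
Let $\lambda\in(0,\infty)$. For every profile $\Gamma$,
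\[
\lim_{\epsilon\to0}\lim_{M\to\infty}\liminf_{m\to\infty}\mathcal R_m(\epsilon,M)
=\lim_{\epsilon\to0}\lim_{M\to\infty}\limsup_{m\to\infty}\mathcal R_m(\epsilon,M)=V_\lambda(\Gamma).
\]
Moreover, one estimator, which does not depend on $\Gamma$, satisfies $\limsup n\,\E_P(\hat\varphi-\varphi)^2\le V_\lambda(\Gamma)$ along every regular sequence with profile $\Gamma$.
\end{theorem}

For the lower bound, we give each category a hidden Gaussian position. A shift of $\varphi$ can be partly disguised by moving each position by an amount $t$ that depends on its neighborhood in the observed graph. The known marginals correspond to the constraint that $t$ has mean zero. The Fisher information of the combined move is $n\I(t)$ to first order.

\paragraph{From Bethe Information to Optimal Weights.}
A rule has coefficients $\hat w(F,e)=\lambda^{1-|F|}\E[w\Psi_{F,e}]$. For a vertex $o$ of $F$, let $F^{o,L}$ be $F$ with a path $o=o_0,o_1,\dots,o_L$ attached and its last edge marked. Write $(a_o,u_o)=(a,u)$ if $o$ has type $X$, and $(a_o,u_o)=(b,v)$ otherwise. With $\omega(F)=\lambda^{|F|-1}/|\Aut F|$ and $d$ the graph distance, define
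\begin{align}
\psi_w(F,o)&=a_o\sum_{e\ni o}\hat w(F,e)+\sum_{L\ge1}\lambda^L\,\hat w(F^{o,L})\,S^{L-1}u_{o_{L-1}},\label{eq:array}\\
V(w)&=\sigma^2\,\E w^2+\sum_F\omega(F)\sum_{o,o'\in F}\ip{\psi_w(F,o),\,S^{d(o,o')}\psi_w(F,o')}.\label{eq:risk}
\end{align}
The sum over $L$, which we call the \emph{path term}, is finite. The sum over $F$ runs over isomorphism classes of trees with at least one edge, and is finite for polynomial rules. The first term of \eqref{eq:risk} is the cost of unequal weights. The second is the cost of the remaining imbalance.

\begin{theorem}\label{thm:risk}
Along any regular sequence with profile $\Gamma$,
\[
n\,\E_P(\hat\varphi_w-\varphi)^2\to V(w)\qquad\text{and}\qquad
n\,\E_P(\varphi_n^{(k)}-\varphi)^2\to V\big(w^{(k)}/\E w^{(k)}\big)
\]
for every bounded or polynomial rule with $\E w=1$ and every $k\ge1$. For every profile,
\begin{equation}\label{eq:duality}
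V_\lambda(\Gamma)=\inf\{V(w):w\text{ polynomial},\ \E w=1\}.
\end{equation}
\end{theorem}

The duality \eqref{eq:duality} is the hardest step. The dual of the minimization over weights is solved by a formal series of trees, which need not define a field. Along paths its coefficients evolve under $\sqrt\lambda S$, so they could grow exponentially beyond the Kesten--Stigum threshold $\lambda s_2^2=1$. We show that any such growth would be visible through $h$ and would have infinite cost. The series can therefore be truncated at every $\lambda$.

\paragraph{From Optimal Weights to Variance Reduction.}
We draw three consequences. The first concerns balancing itself.

\begin{corollary}\label{cor:raking}
Along every regular sequence and for every $k\ge1$, we have $\lim n\,\E_P(\varphi_n^{(k)}-\varphi)^2>V_\lambda$.
\end{corollary}

The second bounds what any method can gain.

\begin{corollary}\label{cor:bounds}
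If $\sigma<\sigma_0$, then $\sigma^2<V_\lambda<\sigma_0^2$. For every profile,
\[
\frac{\sigma_0^4}{\sigma_0^2+\big(\frac{e^\lambda-1}{\lambda}-1\big)(|u|^2+|v|^2)}\ \le\ V_\lambda\ \le\ \sigma_0^2-\frac{\lambda|u|^4}{\sigma_0^2+(1+\lambda)|u|^2},
\]
and the upper bound also holds with $v$ in place of $u$. Furthermore,
\[
\sup_\Gamma\frac{\sigma_0^2}{V_\lambda(\Gamma)}=\frac{2(e^\lambda-1)}{\lambda}-1.
\]
\end{corollary}

At $n=m$ this supremum is $2e-3\approx2.44$, whereas the classical gain $\sigma_0^2/\sigma^2$ is unbounded. The third consequence shows how spectral decay governs the approach to the classical bound.

\begin{corollary}\label{cor:large}
Let $\HH$ be finite-dimensional and $S=\operatorname{diag}(s_j)$. Put $\kappa_X=\sum_{j:a_j\ne0}a_j^2(1-s_j^2)/s_j^2\in[0,\infty]$, and define $\kappa_Y$ from $b$ in the same way. As $\lambda\to\infty$,
\[
V_\lambda=\sigma^2+\frac{\sigma^2}{\lambda}\Big(\frac{\kappa_X}{\sigma^2+\kappa_X}+\frac{\kappa_Y}{\sigma^2+\kappa_Y}\Big)+O(\lambda^{-2}),
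\]
where a fraction with $\kappa=\infty$ equals $1$.
\end{corollary}

\section{Numerical Illustration}\label{sec:illus}

\paragraph{One Informative Marginal.}
Take $\HH=\mathbb R$, $S=0$, $b=0$ and $a\neq0$. Let $D\sim\mathrm{Poisson}(\lambda)$ be the root degree of $\mathbb T_X$. Then $\lambda\I(t)=\E[D(1-at_X)^2]/\sigma^2+\E t_X^2+\E t_Y^2$. Minimizing subject to $\E t_X=0$ gives
\[
V_\lambda=\frac{\lambda a^2q}{1-q},\qquad q=\E\frac{\sigma^2}{\sigma^2+a^2D}.
\]
For one balancing step, write $D_x$ for the degree of $x$ in $G$. The sum $\sum_iw_i^{(1)}(h_i-\varphi)$ splits into the orthogonal terms $\sum_x1\{D_x>0\}\mu_X\bar h(x)$ and $\sum_i(h_i-\mu_Xh(X_i))/D_{X_i}$. Hence the limiting risk is
\[
\frac{\lambda}{e^\lambda-1}\,a^2+\frac{\lambda\,\E[D^{-1};D\ge1]}{(1-e^{-\lambda})^2}\,\sigma^2.
\]
At $n=m$ and $\sigma_0^2=1$, these formulas give the following values.

\begin{center}
\begin{tabular}{lcccc}
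\toprule
Variance explained by $X$ & $\to0$ & $1/4$ & $1/2$ & $\to1$\\
\midrule
Classical bound $\sigma^2$ & 1 & 0.75 & 0.50 & 0\\
Minimax variance $V_1$ & 1 & 0.96 & 0.86 & 0.58\\
One balancing step & 1.21 & 1.06 & 0.90 & 0.58\\
\bottomrule
\end{tabular}
\end{center}
Thus one step is worse than the sample mean whenever $X$ explains at most a third of the variance.

\paragraph{Related Work.}
The closest work is \citet{liu}, from which we take the problem and its spectral coordinates. For a fixed distribution, \citet{bickel} found the efficiency bound, \citet{albertus} studied the raked empirical process, and \citet{berrett} treated marginals estimated from incomplete data. \citet{portier} allow a growing number of control variates under a vanishing-leverage condition, which fails here. \citet{zeng} obtain minimax rates for treatment effects with many categories. Smoothing poststratification weights with random effects is an established idea \citep{lazzeroni,benmichael}, and our one-marginal example is of that kind. To our knowledge, the exact minimax constant with two known marginals and $n\asymp m$ has not been determined before.

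Several tools come from elsewhere. Tree counts resemble the higher-order influence functions of \citet{robins} and the tree polynomials of \citet{montanari}. \citet{sohn} combine orthogonal expansions with dual certificates to bound low-degree estimators. The last two terms of $\I$ are the quadratic form of the Bethe Hessian \citep{saade}. Our coupling to a labeled tree follows the one for block models \citep{mossel}. The lower bound is a van Trees argument \citep{gill} along a data-dependent direction. The truncation argument is inspired by detectability in linear-quadratic control \citep{kucera}.

\section{Conclusion}

With a bounded average number of observations per category, the spectral data of a problem still determine the minimax value of its marginals. That value is given by \eqref{eq:bethe}, and reaching it requires weights other than those of a fixed number of balancing steps. The bound is minimax among problems with nearly the same profile, so further structure may make a particular problem easier. Our results concern i.i.d.\ sampling with uniform marginals. Non-uniform marginals, balancing run to convergence, and the model-based initial measures used in contrastive training are not covered.

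\appendix

\section{Notation}

An \emph{array} is a function of the isomorphism class of $(F,e)$ or of $(F,o)$, where $|F|\ge1$. Edge arrays are real and vertex arrays are $\HH$-valued.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$\ip{\cdot,\cdot}_\omega$, $\|\cdot\|_\omega$ & Sum over $F$, with weight $\omega(F)$, of the inner product over edges or vertices.\\
$\tau=(F,o)$, $\bullet$ & A vertex-rooted tree, and the tree with one vertex.\\
$\tau^+$, $\tau^{+L}$ & $\tau$ with a new root attached to the old root, once or $L$ times.\\
$\omega(\tau)$ & $\lambda^{|\tau|-1}/|\Aut\tau|$, with root-preserving automorphisms.\\
$\Psi_\tau$ & Vertex-rooted version of \eqref{eq:psi}, centering all non-root leaves.\\
$\hat t(\tau)$ & Coefficient $\lambda^{-|\tau|}\E[t\Psi_\tau]$ of a field.\\
$\check t$ & $\check t(\tau^+)=\hat t(\tau)$ for $\tau\ne\bullet$, and $\check t=0$ elsewhere.\\
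$\hat1$ & The edge array equal to $1$ on the one-edge tree and $0$ elsewhere.\\
$V_*$ & The infimum on the right of \eqref{eq:duality}.\\
$H_i$ & $h(X_i,Y_i)-\varphi$.\\
\bottomrule
\end{tabular}
\end{center}
By the orbit--stabilizer theorem, $\sum_F\omega(F)\sum_{o\in F}$ is the same summation as $\sum_\tau\omega(\tau)$, and $\omega(F,o)\le(|F|+1)\omega(F)$. Also $\omega(\tau^+)=\lambda\omega(\tau)$.

\section{Tree Expansions and Duality}

This section proves that $\inf_t\I(t)\le1/V_*$. We first express both variational problems in an orthogonal basis.

\subsection{Orthogonal Decomposition}

\begin{lemma}\label{lem:basis}
The $\Psi_\tau$ are orthogonal, with $\E\Psi_\tau^2=\lambda^{|\tau|}|\Aut\tau|$. Those of height at most $r$ span a dense subspace of the radius-$r$ functions in $L^p$, for every $p<\infty$. The $\Psi_{F,e}$ are likewise orthogonal and dense. Consequently,
\[
\E w^2=\|\hat w\|_\omega^2,\qquad \lambda^{-1}(\E|t_X|^2+\E|t_Y|^2)=\|\hat t\|_\omega^2.
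\]
The coefficient of $t_x$ at $(F,xy)$ is $\hat t(F,x)+\check t(F,y)$, and symmetrically for $t_y$.
\end{lemma}

\begin{proof}
The subtrees $T_c$ at the children $c$ of the root form a Poisson process. Its multiple Wiener--It\^o integrals are
\[
I_d(f_1,\dots,f_d)=\sum_{J\subseteq[d]}\ \prod_{j\in J}(-\lambda\E f_j)\sum_{(c_j)_{j\notin J}\text{ distinct}}\ \prod_{j\notin J}f_j(T_{c_j}).
\]
Integrals of different orders are orthogonal, and $\E[I_d(f)I_d(g)]=\sum_\pi\prod_j\lambda\E[f_jg_{\pi(j)}]$, summed over permutations \citep[Ch.~12]{last}. If the root of $\tau$ has subtrees $\tau_1,\dots,\tau_d$, induction gives $\Psi_\tau=I_d(\Psi_{\tau_1},\dots,\Psi_{\tau_d})$, because $\E\Psi_{\tau_j}=1\{\tau_j=\bullet\}$. Orthogonality and the norms follow by induction.

The span of the $\Psi_\tau$ of height at most $r$ is the span of the corresponding embedding counts, which is an algebra. A radius-$r$ function depends on countably many independent Poisson variables, namely the numbers of children with each shape to depth $r-1$. Polynomials in these variables are dense in $L^p$, since the variables have exponential moments. By induction on $r$, each variable can be approximated in any $L^{p'}$ by a sum $\sum_cf(T_c)$ with $f$ a tree polynomial. H\"older's inequality now gives density. The edge statements follow from $\Psi_{F,e}=\Psi_\tau(\mathbb T_X)\Psi_{\tau'}(\mathbb T_Y)$, where $\tau,\tau'$ are the two sides of $e$.

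Attaching $\mathbb T_Y$ to $x$ changes $\Psi_\tau(\mathbb T_X)$ by $\sum_j\Psi_{\tau-\tau_j}(\mathbb T_X)\Psi_{\tau_j}(\mathbb T_Y)$, where $\tau-\tau_j$ omits the $j$th branch. Insert this in $t_X=\sum_{\tau\neq\bullet}\hat t(\tau)\Psi_\tau/|\Aut\tau|$. The change contributes $\hat t(F,x)$ and the original term contributes $\check t(F,y)$. The identity extends from polynomials to all fields, since the Mecke formula gives $\E|t_x|^2=\lambda^{-1}\E[D|t_X|^2]\le C\|t_X\|_4^2$.
\end{proof}

Let $\Sigma_F=(S^{d(o,o')})_{o,o'\in F}$, the covariance of a Gaussian Markov chain on $F$. Its inverse $B_F$ satisfies, for any choice of root,
\begin{equation}\label{eq:B}
\ip{z,B_Fz}=|z_{\rm root}|^2+\sum_{o\ne\rm root}|(I-S^2)^{-1/2}(z_o-Sz_{{\rm parent}(o)})|^2
=\sum_o|z_o|^2+\sum_{xy\in F}Q(z_x,z_y).
\end{equation}
We let $\Sigma$ and $B$ act on arrays tree by tree. For a vertex array $\hat t$, put $z=\hat t-S\check t$. Every array $z$ arises in this way from a unique $\hat t$, by recursion on $|F|$. Suppressing $F$, define the edge array
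\begin{equation}\label{eq:A}
\begin{split}
\A\hat t(xy)&=\ip{a,\hat t(x)+\check t(y)}+\ip{b,\hat t(y)+\check t(x)}\\
&=\ip{a,z(x)}+\ip{b,z(y)}+\ip{u,\check t(y)}+\ip{v,\check t(x)}.
\end{split}
\end{equation}

\begin{lemma}\label{lem:pairing}
(a) For a field $t$, the first term of $\I(t)$ equals $\sigma^{-2}\|\hat1-\A\hat t\|_\omega^2$, and the other two sum to $\ip{z,Bz}_\omega$.

(b) For a polynomial rule $w$ and any vertex array $\hat t$, we have $\ip{\psi_w,z}_\omega=\ip{\hat w,\A\hat t}_\omega$.
\end{lemma}

\begin{proof}
(a) The first claim is Lemma~\ref{lem:basis}. By that lemma, the other two terms sum to
\[
\sum_F\omega(F)\Big[\sum_o|\hat t(o)|^2+\sum_{xy\in F}Q\big(\hat t(x)+\check t(y),\hat t(y)+\check t(x)\big)\Big].
\]
The bracket differs in form from \eqref{eq:B} only at the leaves of trees with $|F|\ge2$. If $y$ is such a leaf and $x$ its neighbor, then $\check t(x)=0$ and
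\[
|\hat t(y)|^2+Q\big(\hat t(x)+\check t(y),\hat t(y)\big)=|(I-S^2)^{-1/2}(z(y)-Sz(x))|^2=|z(y)|^2+Q(z(x),z(y)).
\]
Leaves of type $X$ are treated symmetrically.

(b) The terms with $z$ in \eqref{eq:A} give the first term of \eqref{eq:array}. For the others, unrolling the recursion gives $\check t(\tau')=\sum S^{L-1}z(\tau)$, summed over $\tau\neq\bullet$ and $L\ge1$ with $\tau^{+L}=\tau'$. Since $\omega(\tau^{+L})=\lambda^L\omega(\tau)$, they give the path term.
\end{proof}

\subsection{Truncation of the Dual Solution}

Let $\HH_X$ be the closed span of $u,Sv,S^2u,\dots$ and $\HH_Y$ that of $v,Su,S^2v,\dots$. Then $S$ maps each into the other. Also $a=(I-S^2)^{-1}(u-Sv)\in\HH_X$, and likewise $b\in\HH_Y$. Call a vertex array \emph{typed} if its values lie in $\HH_X$ or $\HH_Y$ according to the type of the root. Each $\psi_w$ is typed, and $\Sigma$ preserves this property.

\begin{proposition}\label{prop:dual}
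For every profile and every $\lambda$, we have $\inf_t\I(t)\le1/V_*$.
\end{proposition}

\begin{proof}
\textbf{Step 1: A formal solution.}
Give pairs of an edge array and a vertex array the squared Hilbert norm $\sigma^2\|\alpha\|_\omega^2+\ip{\psi,\Sigma\psi}_\omega$. The pair $(\hat w,\psi_w)$ has squared norm $V(w)$. On the subspace of such pairs with $w$ polynomial, the functional $\E w$ has norm $V_*^{-1/2}\le\sigma^{-1}$. Let $(\alpha^*,\psi^*)$ be its Riesz representer in the closure. Put $\varrho=\sigma^2\alpha^*$ and $z=\Sigma\psi^*$, and let $\hat t$ be the array associated with $z$. Both $z$ and $\hat t$ are typed. Lemma~\ref{lem:pairing}(b) gives
\begin{equation}\label{eq:formal}
\varrho=\hat1-\A\hat t,\qquad \sigma^{-2}\|\varrho\|_\omega^2+\ip{z,Bz}_\omega=1/V_*.
\end{equation}

For an integer $R$, let $c_R(F)=(1-|F|/R)_+$. The finitely supported array $c_R\hat t$ defines a polynomial field $t^R$. The two arrays attached to it in Lemma~\ref{lem:pairing}(a) are $c_R\varrho+\hat1/R$ and $c_Rz$, up to errors linear in $R^{-1}1\{|F|\le R\}\check t$. This last array is supported on pairwise nonadjacent leaves, where $B_F$ is bounded by $(1-\|S\|^2)^{-1}$. So $\I(t^R)\to1/V_*$ will follow from
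\begin{equation}\label{eq:goal}
R^{-2}\sum_{|\tau|<R}\omega(\tau)|\hat t(\tau)|^2\to0.
\end{equation}

\textbf{Step 2: Chains.}
Each $\tau\ne\bullet$ is uniquely $\tau_0^{+L}$, where $L\ge0$ and the \emph{base} $\tau_0$ is a single edge or has root degree at least two. For a fixed base, let $t_L$ and $z_L$ be the values of $\omega^{1/2}\hat t$ and $\omega^{1/2}z$ at $\tau_0^{+L}$. Then
\begin{equation}\label{eq:chain}
t_L=z_L+\sqrt\lambda\,S\,t_{L-1},\qquad t_{-1}=0.
\end{equation}
Fix $s\in(\|S\|,1)$. We claim that
\begin{equation}\label{eq:W}
\sum_{\tau_0}W(\tau_0)\le3\ip{z,Bz}_\omega,\qquad\text{where}\quad W(\tau_0)=\sum_{L\ge0}\frac{|z_L|^2}{1+(|\tau_0|+L)s^{2L}}.
\end{equation}
Fix $F$. Let $L(o)$ be the index of $(F,o)$ in its chain, and let $U$ be diagonal with entries $(1+|F|s^{2L(o)})^{-1/2}$. It suffices to show $\|U\Sigma_FU\|\le3$. This operator is positive, so its norm is at most the sum of the norms of its non-leaf and leaf blocks.

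Non-leaves have $L(o)=0$, so their block has norm at most $1$. If $F$ is a path, there are two leaves and their block has norm at most $2$. Otherwise $L(o)$ is the distance from the leaf $o$ to the nearest vertex of degree at least three. Distinct leaves then satisfy $d(o,o')\ge L(o)+L(o')$, and their block has norm at most $1+\sum_{\text{leaves}}U_{oo}^2s^{2L(o)}\le2$. This proves \eqref{eq:W}. In particular, $\sum_L|z_L|^2<\infty$ on each chain.

\textbf{Step 3: Exclusion of exponential growth.}
Fix a chain; constants in this step may depend on it. Apply \eqref{eq:A} at the new edge of $\tau^+$, where $\tau=\tau_0^{+L}$ has root $o$. This expresses $\ip{u_o,\hat t(\tau)}$ through one value of $\varrho$ and two values of $z$ on the underlying tree $F$ of $\tau^+$. By \eqref{eq:B} and \eqref{eq:formal}, each of these is $O(\omega(F)^{-1/2})$. Hence $\ip{u_o,t_L}=O(\sqrt L)$. By \eqref{eq:chain}, $\ip{Sc,t_L}=\lambda^{-1/2}\ip{c,t_{L+1}-z_{L+1}}$ for any $c$. Suppose the root of $\tau_0$ has type $X$, the other case being symmetric. Iterating, we get
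\begin{equation}\label{eq:slow}
\ip{c,t_{2j}}=O(\sqrt j)\qquad\text{for each }c\in\{u,Sv,S^2u,\dots\}.
\end{equation}

By the spectral theorem, realize $\HH$ as an $L^2$ space on which $\sqrt\lambda S$ is multiplication by a bounded function $\gamma\ge0$. Then $t_L=\sum_{i\le L}\gamma^{L-i}z_i$. Fix $\gamma_0>1$ and put
\[
f=1\{\gamma>\gamma_0\}\sum_{i\ge0}\gamma^{-i}z_i.
\]
The series converges in $\HH$. Its $i$th term is a bounded Borel function of $S^2$ applied to $S^iz_i\in\HH_X$, so $f\in\HH_X$. Splitting at $\gamma=\gamma_0$ shows that $t_L-\gamma^Lf$ has norm $O(L\gamma_0^L)$.

Take $c$ as in \eqref{eq:slow}, and let $\nu$ be the image under $\gamma^2$ of the finite signed measure with density $cf$. Its $j$th moment is $\ip{c,\gamma^{2j}f}=O(j\gamma_0^{2j})$. Its Cauchy transform therefore extends analytically outside the disc of radius $\gamma_0^2$. By Stieltjes inversion, $\nu$ vanishes on $(\gamma_0^2,\infty)$. But $\nu$ is carried by this interval, so $\ip{c,f}=0$. These vectors $c$ generate $\HH_X$, so $f=0$. Letting $\gamma_0\downarrow1$ gives
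\begin{equation}\label{eq:backward}
t_L=-\sum_{i>L}\gamma^{L-i}z_i\qquad\text{a.e.\ on }\{\gamma>1\}.
\end{equation}

\textbf{Step 4: Summation.}
Let $L<R$. Use the forward formula for $t_L$ where $\gamma\le e^{1/R}$, and \eqref{eq:backward} elsewhere. In both cases the coefficient of $z_i$ is at most $e^2e^{-i/R}$ in absolute value. Minkowski's inequality gives
\[
|t_L|\le e^2\Theta_R,\qquad \Theta_R=\sum_ie^{-i/R}|z_i|.
\]
The chain thus contributes at most $e^4\Theta_R^2/R$ to \eqref{eq:goal}. This tends to zero because $(|z_i|)$ is square summable: discard finitely many terms and apply Cauchy--Schwarz to the rest. The chain contributes only if $|\tau_0|<R$, and then Cauchy--Schwarz also gives
\[
\Theta_R^2\le W(\tau_0)\sum_ie^{-2i/R}\big(1+(R+i)s^{2i}\big)\le C_s\,R\,W(\tau_0).
\]
By \eqref{eq:W}, dominated convergence over the bases proves \eqref{eq:goal}.
\end{proof}

\section{Statistical Analysis of Local Rules}

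We repeatedly use one consequence of uniform marginals. If distinct observations are assigned to the edges of a tree $F$, the assignment is a homomorphism with probability $m^{1-|F|}$. Given that it is, the vertex labels form the Markov chain on $F$ in which each edge has law $P$.

\subsection{Local Approximation}

\begin{lemma}\label{lem:local}
Fix a radius. The following hold uniformly over laws with $\chi=\chi(P)\le\sqrt m$.

(a) The sizes of balls in $G$ have bounded moments of all orders.

(b) With probability $1-O(\chi/m)$, the ball about edge $1$ is isomorphic to the ball in a coupled copy of $\mathbb T$ that has parameter $n/m$ and is independent of $(X_1,Y_1)$. The analogous statement holds for a uniformly chosen vertex of either type.

(c) If a rule $w$ is bounded by a polynomial in the ball size and $|k|\le1$, then
\[
\Var\sum_iw_ik(X_i,Y_i)\le Cn(\|w\|_4^2+o(1)),
\]
where $C$ depends only on $\lambda$ and the radius.

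(d) If $c_y$ is a bounded function of the ball about $y$, with mean $\bar c$ on $\mathbb T_Y$, then $m^{-1}\sum_yk(y)(c_y-\bar c)\to0$ in $L^2$, uniformly over deterministic $k$ with $|k|\le1$. The same holds for type $X$.
\end{lemma}

\begin{proof}
(a) Every connected multigraph is an edge-injective image of a tree. So a power of the ball size is bounded by a finite sum of tree counts, each of which has bounded mean.

(b) Label $\mathbb T$ by the Markov chain. Two vertices at distance $2\ell$ share a label with probability $m^{-1}\sum_js_j^{2\ell}\le\chi/m$. Thus a label repeats in the ball with probability $O(\chi/m)$.

Now explore $G$ breadth first. Suppose $i$ vertices have been processed and $j$ edges found. The remaining observations are i.i.d.\ from $P$ conditioned to avoid the processed vertices. The number at the next vertex is binomial with parameters $n-j$ and $p/(1-p')$, where $p\le1/m$ is the mass of the available pairs at that vertex and $p'\le i/m$. This law is within total variation $O((1+i+j)/m)$ of Poisson$(np)$. The latter is the law of the number of children with unprocessed labels in the labeled tree, and the new labels have the same law in both constructions. Sum the errors using (a).

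(c) Let $A_1$ be the ball about edge $1$, and let $w_i^-$ be the weights after that edge is deleted. By the Efron--Stein inequality, the variance is at most
\[
2n\,\E\Big(\sum_{i\in A_1}|w_i|\Big)^2+2n\,\E\Big(\sum_{i\in A_1\setminus\{1\}}|w_i^-|\Big)^2.
\]
Membership in balls is symmetric. By Cauchy--Schwarz and exchangeability, the first expectation is at most $\E[w_1^2\sum_{j\in A_1}|A_j|]\le C(\E w_1^4)^{1/2}$. In the second, $X_1$ and $Y_1$ are each uniform and independent of the remaining graph. Averaging over them and exchanging sums gives the same bound for that graph. By (a) and (b), $\E w_1^4\to\E w^4$.

(d) The mean tends to zero by (b). One observation affects only the vertices in its ball, so the variance is $O(1/m)$ by Efron--Stein.
\end{proof}

\subsection{Exact Mean Squared Error}

\begin{proposition}\label{prop:poly}
For a polynomial rule $w$, the quantity $V(w)$ is a linear function of finitely many moments of the profile. Let $V(w;P,h)$ be this function evaluated at the moments of $(P,h)$. Then $\E\sum_iw_iH_i=0$ and
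\[
\frac1n\E\Big(\sum_iw_iH_i\Big)^2=V(w;P,h)+o(1),
\]
uniformly over $\|h\|_\infty\le M$ and $\chi(P)\le\sqrt m$. If $\E w=1$, then $n\E(\hat\varphi_w-\varphi)^2$ has the same expansion.
\end{proposition}

\begin{proof}
Let $Z_{F,e}=\sum_iN_{F,e}(i)H_i$. Each assignment of observations to $F$ contributes a term of mean zero. Expand $\E[Z_{F,e}Z_{F',e'}]$ according to the observations that the two assignments share. Disjoint assignments contribute zero. Otherwise, identifying the shared edges glues $F$ and $F'$ into a connected multigraph $F''$.

Suppose $F''$ has a cycle, and choose a spanning tree. Each extra edge gives a factor $P(x,y)\le1/m$. The endpoints of one extra edge are at an odd distance $\ell$ in the spanning tree, so the mean of its factor under the chain is $m^{-2}\sum_js_j^{\ell+1}\le\chi/m^2$. The gluing therefore contributes $O(n\chi/m)=o(n)$.

The graph $F''$ is a tree exactly when the gluing is along a common subtree $F_0$. Its contribution is then $n(\lambda^{|F''|-1}\E[H_eH_{e'}]+o(1))$, with the expectation taken under the chain on $F''$. This expectation is one of the moments. So the limit is linear in finitely many moments.

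To evaluate it at a profile, use the Gaussian chain with the same moments. Its vertex variables satisfy $\E[\xi_o(c)\xi_{o'}(c')]=\ip{c,S^{d(o,o')}c'}$, and $H_{xy}=\xi_x(a)+\xi_y(b)+\sigma\varepsilon_{xy}$ with independent standard normal $\varepsilon_{xy}$. Gluings along $F_0$ are pairs of embeddings of $F_0$, modulo $\Aut F_0$. By conditional independence given the variables on $F_0$, the limit of $n^{-1}\E[Z_{F,e}Z_{F',e'}]$ is $\sum_{F_0}\omega(F_0)\E[Y_{F_0}^{F,e}Y_{F_0}^{F',e'}]$, where
\[
Y_{F_0}^{F,e}=\sum_{\iota:F_0\hookrightarrow F}\lambda^{|F|-|F_0|}\,\E[H_e\mid\text{variables on }\iota F_0]
\]
is regarded as a function of the chain on $F_0$.

The alternating sum in \eqref{eq:psi} cancels every embedding that misses a leaf edge other than $e$. In a surviving embedding, the complement of $\iota F_0$ is empty or is a single path ending in $e$. Hence the rule $w=\sum\hat w(F,e)\Psi_{F,e}/|\Aut(F,e)|$ has limit $\sum_{F_0}\omega(F_0)\E Y_{F_0}^2$, with
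\[
Y_{F_0}=\sum_e\hat w(F_0,e)H_e+\sum_{o}\sum_{L\ge1}\lambda^L\hat w(F_0^{o,L})\,\xi_o(S^{L-1}u_{o_{L-1}})
=\sigma\sum_e\hat w(F_0,e)\varepsilon_e+\sum_o\xi_o(\psi_w(F_0,o)).
\]
This is \eqref{eq:risk}.

Finally, $\hat\varphi_w-\varphi=\frac1n\sum_iw_iH_i+\bar H(1-\bar w)$, where bars denote sample averages. We have $\|\bar H\|_4=O(n^{-1/2})$. If $\E w=1$, Lemma~\ref{lem:local} shows that $\bar w\to1$ in $L^2$ with bounded eighth moment, and hence in $L^4$. The second term is therefore negligible.
\end{proof}

\begin{proposition}\label{prop:bounded}
The two limits in Theorem~\ref{thm:risk} hold. For the profile of a regular sequence, every bounded rule is a limit of polynomial rules, simultaneously in $L^4$ and in the norm $V^{1/2}$.
\end{proposition}

\begin{proof}
Let $w$ be bounded, and take polynomials $w^j\to w$ in $L^4$ of the same radius. Proposition~\ref{prop:poly} and Lemma~\ref{lem:local}(c) give $V(w^j-w^l)\le C\|w^j-w^l\|_4^2$. Each term of \eqref{eq:risk} indexed by a tree is nonnegative and converges as $l\to\infty$. Fatou's lemma gives $V(w^j-w)\to0$.

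By Lemma~\ref{lem:local}(b), $|\E[w_1H_1]|=O(\chi/m)=o(n^{-1/2})$. Together with part (c), this gives
\[
\limsup n^{-1}\E\Big(\sum_i(w_i-w_i^j)H_i\Big)^2\le C\|w-w^j\|_4^2.
\]
Hence $n^{-1}\E(\sum_iw_iH_i)^2\to V(w)$, and we pass to $\hat\varphi_w$ as before.

For balancing, the denominator $\sum_iw_i^{(k)}$ counts nonempty rows or columns. By McDiarmid's inequality, it lies within $\delta n$ of $n\E w^{(k)}$ outside an event of exponentially small probability, for each $\delta>0$. On that event the estimator remains bounded. This proves the second limit.
\end{proof}

\section{The Minimax Lower Bound}

\begin{proposition}\label{prop:lower}
For every profile, every field $t$ and every $\epsilon>0$, we have $\lim_{M}\liminf_m\mathcal R_m(\epsilon,M)\ge1/\I(t)$.
\end{proposition}

\begin{proof}
The functional $\I$ is continuous in $L^4$, so we may assume that $t$ takes finitely many values. Set $t=0$ on balls that are not trees. Replace $S$ by a uniformly close step function of $S$, and restrict to the invariant subspace generated by $a$, $b$ and the values of $t$. This changes $\I(t)$ and finitely many moments arbitrarily little. We may therefore assume that $\HH$ is finite-dimensional.

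\textbf{Step 1: A bounded kernel.}
Let $g$ be the Gaussian density of $(\xi,\zeta,Z)$, where $\xi,\zeta$ are standard with cross-covariance $S$, and $Z=\ip{a,\xi}+\ip{b,\zeta}+\sigma\varepsilon$ for an independent standard normal $\varepsilon$. Its Fisher information for translation by $(p,q,1)$ is
\[
J(p,q)=|p|^2+|q|^2+Q(p,q)+\sigma^{-2}(1-\ip{a,p}-\ip{b,q})^2.
\]
For large $K$, choose a smooth $\alpha$ with $|\nabla\alpha|\le1$ that equals $0$ on the ball of radius $K$ and $\pi/2$ outside the ball of radius $K+2$. Put $g_1=(1-K^{-4})g\cos^2\alpha$ and $g_2=g-g_1$. Let $\eta=\int g_2=O(K^{-4})$, and let $d_X(\xi),d_Y(\zeta)$ be the marginals of $g_2$. Let $\nu$ be the uniform density on $[-K-3,K+3]$ and $\mathsf n$ the standard Gaussian density. For $|\theta|\le1$ and $z$ in the support of $\nu$, define
\[
f_\theta(\xi,\zeta,z)=g_1(\xi,\zeta,z-\theta)+\eta^{-1}d_X(\xi)d_Y(\zeta)\nu(z),\qquad
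\rho_\theta=\frac{f_\theta}{\mathsf n(\xi)\mathsf n(\zeta)\nu(z)}.
\]
The ratios $d_X/\mathsf n$ and $d_Y/\mathsf n$ lie in $[K^{-4},1]$ and equal $1$ off a compact set. So $\rho_\theta$ is bounded above and away from zero, with bounded derivatives. The $\xi$- and $\zeta$-marginals of $f_\theta$ are exactly Gaussian, that is,
\begin{equation}\label{eq:marg}
\iint\rho_\theta\,\mathsf n(\zeta)\nu(z)\,d\zeta\,dz=\iint\rho_\theta\,\mathsf n(\xi)\nu(z)\,d\xi\,dz=1.
\end{equation}

Let $J_K(p,q)=\int(\partial f_\theta)^2/f_\theta$ at $\theta=0$, for $\partial=\partial_\theta-p\cdot\nabla_\xi-q\cdot\nabla_\zeta$. Fisher information is subadditive over sums of nonnegative functions and decreases under marginalization. As $K\to\infty$, the information of $g_1$ tends to $J$. That of $g_2=K^{-4}g+(1-K^{-4})g\sin^2\alpha$ tends to zero in every direction. The information of the second term of $f_\theta$ is the sum of those of $d_X$ and $d_Y$. Thus $J_K\le J+o_K(1)$, uniformly for bounded $p,q$.

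The laws $f_0$ and $g$ have the same $\xi$- and $\zeta$-marginals, are within total variation $\eta$, and give $Z$ a bounded fourth moment. So the moments of the chain with edge law $f_0$ tend to those of $\Gamma$. Fix a large $K$.

\textbf{Step 2: A prior with exactly uniform marginals.}
Draw independently $\xi_x,\zeta_y\sim\mathsf n$ and $h(x,y)\sim\nu$. Draw $\theta$ from a smooth density on $[-m^{-1/4},m^{-1/4}]$ with Fisher information $O(\sqrt m)$. Put $\rho_{xy}=\rho_\theta(\xi_x,\zeta_y,h(x,y))$, and let dots denote averages over an index. Define
\[
\Delta_{xy}=1+\rho_{\cdot\cdot}-\rho_{x\cdot}-\rho_{\cdot y},\qquad
m^2P(x,y)=1+\beta\Big(\sum_{x',y'}\Delta_{x'y'}^8\Big)\,(\rho_{xy}+\Delta_{xy}-1).
\]
Here $\beta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near zero and to $0$ beyond $(\inf\rho/2)^8$. For every draw, $P$ has uniform marginals and $m^2P$ lies between positive constants. In particular $\chi(P)$ is bounded.

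By \eqref{eq:marg} and Hoeffding's inequality, $\max|\Delta_{xy}|\le m^{-1/3}$ outside an event of probability $O(e^{-cm^{1/3}})$. When this bound holds, the cutoff is locally equal to $1$. All derivatives of $\log P$ and $\varphi$ used below are polynomially bounded in $m$, so the exceptional event is negligible.

Off that event, replacing $m^2P$ by $\rho_0$ changes each moment by $o(1)$. The resulting expression is a polynomial in averages over labeled paths. Each average changes by $O(1/m)$ with one latent position and by $O(1/m^2)$ with one entry of $h$. Its mean tends to the corresponding value for the chain with edge law $f_0$. By McDiarmid's inequality, $(P,h)\in\mathcal P_m(\epsilon,M)$ with probability $1-o(1/n)$, once $K$ and then $M$ are large. Estimators may be clipped to $[-M,M]$, so it suffices to bound the Bayes risk.

\textbf{Step 3: The information inequality.}
The data are the sample and the table $h$. Let $\mathsf p$ be the joint density of the data and $(\theta,\xi,\zeta)$. Evaluate $t$ on $G$ and set
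\[
\partial=\partial_\theta-\sum_xt_x\cdot\nabla_{\xi_x}-\sum_yt_y\cdot\nabla_{\zeta_y}.
\]
For fixed data this is a derivative in a constant direction. Integration by parts gives $\E[(\hat\varphi-\varphi)\,\partial\log\mathsf p]=\E\,\partial\varphi$ and $\E(\partial\log\mathsf p)^2=-\E\,\partial^2\log\mathsf p$. By Cauchy--Schwarz and exchangeability,
\begin{equation}\label{eq:vantrees}
n\,\E(\hat\varphi-\varphi)^2\ge\frac{(\E\,\partial\varphi)^2}{n^{-1}\E\sum_o|t_o|^2-\E\,\partial^2\log P(X_1,Y_1)+O(m^{-1/2})}.
\end{equation}

\textbf{Step 4: The limits.}
By Lemma~\ref{lem:local}, the first term of the denominator tends to $\lambda^{-1}(\E|t_X|^2+\E|t_Y|^2)$.

Consider an average over $y$ of a derivative of $\rho_{xy}$ multiplied by $1$, $t_y$ or $t_yt_y^\top$. Conditionally on all the draws of Step~2, Lemma~\ref{lem:local}(d) lets us replace the last factor by its mean on $\mathbb T_Y$. The law of large numbers then replaces the average by an integral against $\mathsf n(\zeta)\nu(z)$. Terms with no $\zeta$-derivative vanish by \eqref{eq:marg}, and terms with exactly one vanish because $\E t_Y=0$. With errors tending to zero in $L^2$, uniformly in $x$, we obtain
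\[
\partial\rho_{x\cdot}=o(1),\qquad\partial^2\rho_{x\cdot}=k_X(\xi_x)+o(1),\qquad
k_X(\xi)=\iint\operatorname{tr}\big(\E[t_Yt_Y^\top]\nabla_\zeta^2\rho_0\big)\mathsf n(\zeta)\nu(z)\,d\zeta\,dz.
\]
The second identity in \eqref{eq:marg} gives $\int k_X\mathsf n=0$. Columns are treated in the same way. Hence
\[
\partial\Delta_{xy}=o(1),\qquad\partial^2\Delta_{xy}=-k_X(\xi_x)-k_Y(\zeta_y)+o(1).
\]
The errors still vanish in $L^1$ at $(X_1,Y_1)$. Indeed, averaging a row error over the observations weights it by the row degree, and Cauchy--Schwarz applies.

The law of $(\xi_{X_1},\zeta_{Y_1},h(X_1,Y_1))$ tends to $f_0$. By Lemma~\ref{lem:local}(b), this triple is asymptotically independent of $(t_{X_1},t_{Y_1})$, which converges in law to $(t_x,t_y)$ on $\mathbb T$. The correction $\partial^2\Delta$ contributes $\int f_0(k_X+k_Y)/\rho_0=0$. Since $\log\rho_\theta=\log f_\theta+(|\xi|^2+|\zeta|^2)/2+\text{const}$,
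\[
-\E\,\partial^2\log P(X_1,Y_1)\to\E\big[J_K(t_x,t_y)-|t_x|^2-|t_y|^2\big].
\]
The same averaging in $\varphi=\sum_{x,y}h(x,y)P(x,y)$ gives $\E\,\partial\varphi\to\int z\,\partial_\theta f_\theta=1-\eta$. So the lower limit of \eqref{eq:vantrees} is at least $(1-\eta)^2/(\I(t)+o_K(1))$. Let $K\to\infty$.
\end{proof}

\section{Proof of Main Results}

\begin{proof}[Proof of Theorems~\ref{thm:minimax} and \ref{thm:risk}]
By Proposition~\ref{prop:poly}, the second iterated limit in Theorem~\ref{thm:minimax} is at most $V(w)$ for every polynomial rule of mean one, and hence at most $V_*$. By Proposition~\ref{prop:lower}, the first is at least $V_\lambda$. By Proposition~\ref{prop:dual}, $V_\lambda\ge V_*$. All four quantities are therefore equal. With Proposition~\ref{prop:bounded}, this proves everything except adaptivity.

Enumerate the polynomial rules of mean one with rational coefficients as $w^1,w^2,\dots$. Set aside $n_0=\lceil n/\log n\rceil$ observations. For a path with $\ell$ edges, average the quantity
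\[
m^{\ell-1}\,h_{\rm first}\,h_{\rm last}\,1\{\text{the assignment is a homomorphism}\}
\]
over injective assignments of these observations to its edges. The mean is a moment of order $\ell-1$ plus $\varphi^2$. Two overlapping assignments using $j$ observations are both homomorphisms with probability at most $m^{1-j}$. So the variance is $O((\log n)^\ell/m)$. Subtracting the squared sample mean estimates the moment consistently.

For fixed $J$, select the rule among $w^1,\dots,w^J$ with the least estimated $V(w^j;P,h)$, and apply it to the other $n-n_0$ observations. The selection is independent of those observations. By Proposition~\ref{prop:poly}, the rescaled risk is at most $\min_{j\le J}V(w^j;P,h)+o(1)$, uniformly over $\|h\|_\infty\le J$ and $\chi(P)\le\sqrt m$. Let $J\to\infty$ so slowly that the error is at most $1/J$. Along any regular sequence, the upper limit of the risk is then at most $\inf_jV(w^j)=V_\lambda$.
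\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:raking}]
Let $k$ be odd; the even case is symmetric. Write $V(\cdot,\cdot)$ for the bilinear form of $V$. By \eqref{eq:duality} and Proposition~\ref{prop:bounded}, every bounded rule of mean one has $V\ge V_\lambda$. So it suffices to find a bounded rule $w'$ with $\E w'=0$ and $V(w^{(k)},w')\ne0$.

Let $C_d$ be the star with $d$ edges and center of type $X$. Let $p_d>0$ be the probability that all of $\mathbb T$ is $C_d$. Put $(c_1,c_2,c_3)=(1,-2,1)$. Let $w'=w'_d=c_d/p_d$ on components isomorphic to $C_d$ for $d\le3$, and $w'=0$ elsewhere. On these components define
\[
t'=\Sigma_{C_d}\Big(a_o\sum_{e\ni o}w'_e\Big)_o,
\]
and put $t'=0$ elsewhere. Thus $t'=w_d'\,d\,u$ at the center and $t'=w'_d(v+(d-1)Su)$ at each leaf. The root of $\mathbb T_X$ is the center of such a component with probability $\lambda p_d/d$. The root of $\mathbb T_Y$ is a leaf of one with probability $\lambda p_d$. Since $\sum c_d=\sum dc_d=0$, we have $\E w'=0$ and $t'$ is a field.

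Let $t$ be a polynomial field, and let $z,z'$ be the arrays of $t,t'$. Polarize Lemma~\ref{lem:pairing}(a) and apply \eqref{eq:B} on each star. This gives
\[
\ip{z,Bz'}_\omega=\sum_d\frac{p_d}{d}\ip{t,B_{C_d}t'}=\E\big[w'(\ip{a,t_x}+\ip{b,t_y})\big]=\ip{z,\psi_{w'}}_\omega.
\]
The last equality is Lemma~\ref{lem:pairing}(b), since only finitely many coefficients of $w'$ enter. Taking $\hat t$ supported on one rooted tree shows that $\delta=Bz'-\psi_{w'}$ satisfies $\delta(\tau)=\lambda S\delta(\tau^+)$. As $w'$ and $t'$ have finite radius, $\delta$ vanishes on trees of large diameter. So $\delta=0$, that is, $\Sigma\psi_{w'}=z'$. Lemma~\ref{lem:pairing}(b) now gives
\[
V(w,w')=\E\big[w\,(\sigma^2w'+\ip{a,t'_x}+\ip{b,t'_y})\big]
\]
for polynomial $w$, and hence for bounded $w$ by Proposition~\ref{prop:bounded}. On $C_d$ the expression in parentheses is $w_d'(\sigma_0^2+(d-1)|u|^2)$, and $w^{(k)}=1/d$. Therefore
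\[
V(w^{(k)},w')=\sum_{d=1}^3\frac{c_d}{d}\big(\sigma_0^2+(d-1)|u|^2\big)=\frac{\sigma_0^2-|u|^2}{3}\ge\frac{\sigma^2}3>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
For the upper bound, take coefficient $1$ on the single edge, $c$ on $C_2$, and zero elsewhere. Then
\[
V(w)=\sigma_0^2+2\lambda c|u|^2+\lambda c^2\big(\sigma_0^2+(1+\lambda)|u|^2\big),
\]
and we minimize over $c$. For the lower bound, take $t_o=\sigma_0^{-2}u_o(1-e^\lambda1\{D_o=0\})$, where $D_o$ is the degree. Then $t_x=u/\sigma_0^2$ and $t_y=v/\sigma_0^2$. Since $|u|^2+|v|^2+Q(u,v)=\sigma_0^2-\sigma^2$, substitution in \eqref{eq:bethe} gives the claim.

If $\sigma<\sigma_0$, then $(u,v)\ne0$ and $(a,b)\ne0$. The upper bound gives $V_\lambda<\sigma_0^2$. The field $t_o=c\,a_o(D_o-\lambda)$ has $\I(t)<\sigma^{-2}$ for small $c>0$, so $V_\lambda>\sigma^2$.

Since $|u|^2,|v|^2\le\sigma_0^2$, the supremum is at most the stated value. For the converse, take $\HH=\mathbb R$ and $a=b=1/2$, and let $S\uparrow1$ and $\sigma\downarrow0$. Use finitely many coefficients $w_d$ on stars with $d$ edges of both types, with $w_1=1$. Then $\sigma_0^2\to1$ and
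\[
V(w)\to y_1^2+2\sum_{d\ge2}\frac{\lambda^{d-1}}{d!}y_d^2,\qquad y_1=1+2\lambda w_2,\quad y_d=dw_d+\lambda w_{d+1}.
\]
By telescoping and back-substitution, $y$ ranges over all finitely supported sequences with
\[
y_1+2\sum_{d\ge2}\frac{(-\lambda)^{d-1}}{d!}y_d=1.
\]
By Cauchy--Schwarz, the infimum of the limit is $(1+2\sum_{d\ge2}\lambda^{d-1}/d!)^{-1}=(2(e^\lambda-1)/\lambda-1)^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Put $\delta_X=\sigma^2\kappa_X/(\sigma^2+\kappa_X)$, and define $\delta_Y$ likewise. The field with $t_X=p(D-\lambda)/\lambda$ and $t_Y=q(D-\lambda)/\lambda$ has
\[
\I(t)=\frac1{\sigma^2}+\frac1\lambda\Big[\frac{\ip{a,p}^2-2\ip{a,p}}{\sigma^2}+Q(p,0)+\frac{\ip{b,q}^2-2\ip{b,q}}{\sigma^2}+Q(0,q)\Big]+O(\lambda^{-2}).
\]
For $a\neq0$, the minimum of $Q(p,0)=\sum_js_j^2p_j^2/(1-s_j^2)$ subject to $\ip{a,p}=c$ is $c^2/\kappa_X$. So the bracket has minimum $-(\delta_X+\delta_Y)/\sigma^4$. This proves the lower bound.

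For the upper bound, take $\hat w(F,e)=\lambda^{1-|F|}c(F,e)$, with $c$ finitely supported, independent of $\lambda$, and equal to $1$ on the single edge. The contribution of $F$ to $V(w)$ is then $\lambda^{1-|F|}$ times its value at $\lambda=1$. We set $\lambda=1$ to compute those values.

Give $C_2$ the coefficient $c_X=-\kappa_X/(\sigma^2+\kappa_X)$. Let $g=-(1+c_X)S^\dagger a$, where $S^\dagger$ is the pseudo-inverse. Then $Sg=-(1+c_X)a$, including when $\kappa_X=\infty$. Also $g\in\HH_Y$, because $S^\dagger$ is an odd polynomial in $S$.

By choosing coefficients on longer paths, we can make the path term at the leaves of $C_2$ any vector of $\HH_Y$. Choose $g-c_Xb$. By choosing coefficients on the trees obtained by attaching a path to the center, we can make the path term there any vector of $\HH_X$. Choose $-2Sg-2c_Xa$. Make the symmetric choices for the two-edge star with center of type $Y$. These four choices use disjoint sets of coefficients.

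On the single edge, $\psi_w(x)=a+c_Xu+S(g-c_Xb)=0$, and likewise $\psi_w(y)=0$. So this tree contributes $\sigma^2$. On $C_2$, the array $\psi_w$ equals $g$ at the leaves and $-2Sg$ at the center. This tree contributes
\[
c_X^2\sigma^2+|g|^2-|Sg|^2=\delta_X,
\]
and its mirror image contributes $\delta_Y$. Restoring $\lambda$ gives $V(w)=\sigma^2+(\delta_X+\delta_Y)/\lambda+O(\lambda^{-2})$.
\end{proof}

\end{document}
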